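\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sr}{\mathrm{SR}_\lambda}
\DeclareMathOperator{\Var}{Var}

\title{A Short Induction for Online Estimation and Optimization\\ of Utility-Based Shortfall Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility-based shortfall risk (UBSR) can be estimated from a stream of samples by a projected Robbins--Monro recursion. The main theorem of Hegde, Menon, Prashanth and Jagannathan bounds the mean-squared error of this recursion, with step size $c/k$, at every sample size. We prove their theorem, with a smaller constant, by a short induction whose only estimate is $1+y\le e^y$. The proof does not unroll the recursion, compare sums with integrals, or treat the early iterations separately. The same induction gives short proofs of their high probability bound for this step size and of their bound for strongly convex UBSR optimization.
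\end{abstract}

\section{Introduction}
\label{sec:intro}
The shortfall risk of a financial position is the least amount of cash that brings its expected loss down to a prescribed level \cite{FS}. It is the root of a monotone function, so stochastic approximation \cite{RM} can compute it from samples. Hegde, Menon, Prashanth and Jagannathan \cite{HMPJ} gave a finite-sample analysis of this method. Their main theorem \cite[Theorem 1]{HMPJ} concerns the step size $c/k$ with $2\mu_1c>1$, where $\mu_1$ is a monotonicity parameter. For every $n\ge1$, it bounds the mean-squared error by an initial error term of order $n^{-2\mu_1c}$ plus a variance term of order $1/n$.

We give a simpler proof of this theorem. One iteration multiplies the mean-squared error by at most
\[
F_n(p)=1-\frac pn+\frac q{n^2},
\]
where $p=2\mu_1c$ and $q$ is a constant, and then adds a noise term. For every $r\ge0$, multiplication by $F_n(r)$ takes $n^{-r}$ to at most $e^{q/n^2}(n+1)^{-r}$. The case $r=p$ handles the initial error. In the variance term, the added noise changes $F_n(p)$ into exactly $F_n(1)$, so the case $r=1$ handles that term. Section~\ref{sec:pf-main} contains the complete proof.

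We then apply the induction to two results that \cite{HMPJ} builds on its main theorem, namely its Theorems 2 and 5. The first no longer needs a martingale decomposition or a coupling of trajectories. The second no longer needs a double sum over pairs of gradient errors.

\textit{Related work.} Recursive estimation of UBSR goes back to Dunkel and Weber \cite{DW}. Sample average estimators and UBSR gradients are studied in \cite{HZ,GPB}. The one-step inequality that we start from is standard. Solving such an inequality by comparison with a power of $n$ is an idea of Chung \cite{Chung}, and our induction is a variant of his lemma. Its closest relatives are the induction of Nemirovski et al.\ \cite[Section 2.1]{NJLS} and the non-asymptotic Chung lemma of Jiang et al.\ \cite[Lemma 2.4(b)]{JLMQ}; see Section~\ref{sec:comparison}. For concentration we use the hyperbolic cosine as a potential. Pinelis \cite{Pinelis} used it for martingales, and Altschuler and Talwar \cite{AT} tracked its multivariate analogue through the Langevin algorithm. Our treatment of the ratio in the derivative estimator is the usual one from self-normalized importance sampling, cf.\ \cite{APSS}.

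Sections~\ref{sec:ubsr} and~\ref{sec:pb} define UBSR and the two problems. Sections~\ref{sec:est} and~\ref{sec:opt} state the bounds for estimation and optimization, and Sections~\ref{sec:pf-est} and~\ref{sec:pf-opt} prove them. Section~\ref{sec:conc} concludes.

\section{Utility-based shortfall risk}
\label{sec:ubsr}
Fix a convex non-decreasing loss function $\ell:\mathbb R\to\mathbb R$ and a level $\lambda$ interior to its range. The UBSR of a bounded random variable $X$ is
\[
\sr(X)=\inf\{t\in\mathbb R: g(t)\le0\},\qquad\text{where } g(t)=\E[\ell(-X-t)]-\lambda .
\]
The function $g$ is continuous and non-increasing.

\section{Problem formulation}
\label{sec:pb}
As in \cite{HMPJ}, an interval that brackets the risk is given.
\begin{assumption}\label{a:bracket}
The points $t_l<t_u$ satisfy $g(t_l)>0>g(t_u)$.
\end{assumption}
Then $t^*=\sr(X)$ lies in $[t_l,t_u]$ and $g(t^*)=0$.

The \emph{estimation problem} is to approximate $t^*$ from i.i.d.\ copies $\xi_1,\xi_2,\ldots$ of $-X$. The \emph{optimization problem} is to find, again from samples, a minimizer $\theta^*$ of $h(\theta)=\sr(X(\theta))$, where the position $X(\theta)$ depends on a parameter in a compact interval $\Theta$.

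\section{UBSR estimation}
\label{sec:est}
Let $\Gamma$ be the projection onto $[t_l,t_u]$. Starting at a point $t_0$ of this interval, the estimator of \cite{HMPJ} is
\begin{equation}\label{eq:update}
t_n=\Gamma\bigl(t_{n-1}+a_n(\ell(\xi_n-t_{n-1})-\lambda)\bigr).
\end{equation}
Let $\F_n=\sigma(t_0,\ldots,t_n)$. The noise $\varepsilon_n=\ell(\xi_n-t_{n-1})-\lambda-g(t_{n-1})$ has $\E[\varepsilon_n\mid\F_{n-1}]=0$, because $\xi_n$ is independent of $\F_{n-1}$.

\subsection{Main results}
\begin{assumption}\label{a:bdd}
For some $\B>0$, we have $|X|\le\B$ almost surely (a.s.).
\end{assumption}
\begin{assumption}\label{a:slope}
For some $\mu_1,L_1>0$, we have $-L_1\le g'\le-\mu_1$ on $[t_l,t_u]$.
\end{assumption}
\begin{assumption}\label{a:var}
For some $\sigma>0$ and every $n\ge1$, we have $\E[\varepsilon_n^2\mid\F_{n-1}]\le\sigma^2$ a.s.
\end{assumption}
These are the hypotheses used in the proof of \cite[Theorem 1]{HMPJ}; see Remark~\ref{rem:slope}.

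\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:bracket}--\ref{a:var}, let $a_k=c/k$ with $\mu_1c>\frac12$. Then, for every $n\ge1$,
\begin{equation}\label{eq:main}
\E[(t_n-t^*)^2]\le\exp\Bigl(\frac{L_1^2c^2\pi^2}{6}\Bigr)
\left[\frac{(t_0-t^*)^2}{(n+1)^{2\mu_1c}}+\frac{\sigma^2c^2}{(2\mu_1c-1)(n+1)}\right].
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-main}.\end{proof}

\begin{remark}
The bound stated in \cite[Theorem 1]{HMPJ} is \eqref{eq:main} with $n$ in place of $n+1$ and with the variance term multiplied by $2^{2\mu_1c}$. It therefore follows from Theorem~\ref{thm:main}, term by term. The calculation given in \cite{HMPJ} ends with the larger factor $2^{4\mu_1c}$.
\end{remark}

\begin{remark}\label{rem:slope}
In \cite{HMPJ}, the slope bounds are printed for $\ell'(-t)$ but applied to $-g'(t)=\E[\ell'(-X-t)]$. The second reading is the one needed. To see this, take $\ell(x)=e^x$, $X\equiv\log8$, $\lambda=1/8$, $[t_l,t_u]=[-1,1]$, $t_0=1$ and $c=2$. The printed condition holds with $\mu_1=1/e$, and $\mu_1c>\frac12$. However, $t^*=0$ and $t_n\ge(1-\frac1{4n})t_{n-1}$, so $t_n^2$ is at least of order $n^{-1/2}$.
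\end{remark}

For the high probability bound we need $\ell$ itself to be $L_1$-Lipschitz, as does the proof in \cite{HMPJ}.

\begin{theorem}\label{thm:hp}
In the setting of Theorem~\ref{thm:main}, let $\ell$ be $L_1$-Lipschitz on $[-\B-t_u,\B-t_l]$. For each $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|t_n-t^*|\le\exp\Bigl(\frac{L_1^2c^2\pi^2}{12}\Bigr)
\left[\frac{|t_0-t^*|}{(n+1)^{\mu_1c}}+
\frac{2c\bigl(\sigma+L_1\B\sqrt{\log(1/\delta)}\bigr)}{\sqrt{(2\mu_1c-1)(n+1)}}\right].
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-hp}.\end{proof}

\begin{remark}
In \cite[Theorem 2]{HMPJ}, the last numerator is the larger quantity $2^{2\mu_1c}c\,(\sigma+4L_1\B\sqrt{\log(1/\delta)})$. The initial error there is printed with $t_1$. We read this as the starting point $t_0$, since the proof takes that term from the mean-squared bound.
\end{remark}

\subsection{Comparison to earlier proofs}
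\label{sec:comparison}
Theorem~\ref{thm:main} holds from the first iteration and for every $c>1/(2\mu_1)$. The early steps may therefore be large enough to increase the error. The earlier arguments that we know are of three kinds.

The first kind unrolls the one-step inequality into a sum of products. In \cite{HMPJ}, the drift is linearized with random coefficients, the products are bounded through harmonic sums, and the resulting power sum is compared with an integral. Moulines and Bach \cite{MB} also unroll. So does the recent survey \cite{CM}, which in addition assumes a small first step.

The second kind is the induction of \cite{NJLS}. It is short, but it proves a weaker statement. The bound is a single term $Q/n$, so the initial error is not shown to decay faster than the noise. Moreover, $Q$ involves the second moment of the whole update instead of its variance.

The third kind shifts the step size to $c/(k+k_0)$. Lemma 2.4(b) of \cite{JLMQ} has the same two-term shape as our Lemma~\ref{lem:ind}. It treats the multiplier $1-p/(k+k_0)$, and needs $k_0\ge p$ to keep it non-negative. Its proof uses a general comparison theorem and an integral test. Applying it to \eqref{eq:update} would require removing the term $q/k^2$ and bounding the early iterations separately. The elementary analysis of Chandak \cite{Chandak}, which covers more general norms and noise, also needs a shift or a burn-in.

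We keep the term $q/n^2$ inside the multiplier. The multiplier then dominates a square and is non-negative for every $n$, so the induction can start at once. A single inequality, \eqref{eq:shift} below, advances both terms of the bound.

\section{UBSR optimization}
\label{sec:opt}
Let $\Pi$ be the projection onto $\Theta$. Starting at $\theta_0\in\Theta$, consider
\begin{equation}\label{eq:sg}
\theta_n=\Pi\bigl(\theta_{n-1}-b_nh_m'(\theta_{n-1})\bigr),
\end{equation}
where $h_m'$ is the estimate of $h'$ defined below, computed from fresh samples at each iteration. We write $\xi(\theta)=-X(\theta)$ and $\|Y\|_2=(\E[Y^2])^{1/2}$.

\subsection{Estimation of UBSR derivative}
\begin{assumption}\label{a:opt}
Assumptions \ref{a:bracket}--\ref{a:var} hold for every $X(\theta)$, with common constants. The function $\ell$ is twice differentiable, and so is $\xi(\cdot)$ a.s. Almost surely, for all $\theta\in\Theta$ and $t\in[t_l,t_u]$,
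\[
|\xi'(\theta)|\le M_2,\qquad|\xi''(\theta)|\le L_3,\qquad|\ell''(\xi(\theta)-t)|\le L_2 .
\]
For each $\theta$, the weight $W(\theta)=\ell'(\xi(\theta)-h(\theta))$ satisfies $W(\theta)\ge\eta>0$ a.s., $\Var(W(\theta))\le\varsigma^2$ and $\Var(W(\theta)\xi'(\theta))\le\tilde\varsigma^2$.
\end{assumption}
This collects the conditions of \cite{HMPJ}, where the bound $L_3$ is used although it is not listed. The implicit function theorem, applied to $\E[\ell(\xi(\theta)-h(\theta))]=\lambda$, gives the formula of \cite{HZ}:
\[
h'=A/B,\qquad A=\E[W\xi'],\qquad B=\E[W].
\]
To estimate $h'(\theta)$, run \eqref{eq:update} for $m$ steps on $X(\theta)$, with the step size of Theorem~\ref{thm:main}, and obtain $t_m$. Then draw $m$ further independent copies $(\xi_i,\xi_i')$ of $(\xi(\theta),\xi'(\theta))$, and set
\[
h_m'(\theta)=\frac{A_m}{B_m},\qquad
A_m=\frac1m\sum_{i=1}^m\ell'(\xi_i-t_m)\xi_i',\qquad
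B_m=\frac1m\sum_{i=1}^m\ell'(\xi_i-t_m),
\]
with the convention $0/0=0$.

\begin{lemma}\label{lem:grad}
Under Assumption~\ref{a:opt}, $\|h_m'(\theta)-h'(\theta)\|_2\le G_m/\sqrt m$ for all $\theta\in\Theta$ and $m\ge1$, where
\[
G_m=\frac{2M_2L_2\kappa_m+\tilde\varsigma+M_2\varsigma}{\eta},\qquad
\kappa_m=e^{L_1^2c^2\pi^2/12}\left[\frac{\sup_{\theta}|t_0-h(\theta)|}{m^{\mu_1c-1/2}}+\frac{c\sigma}{\sqrt{2\mu_1c-1}}\right].
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:pf-grad}.\end{proof}

\subsection{Non-asymptotic bound for UBSR optimization}
\begin{theorem}\label{thm:opt}
Under Assumption~\ref{a:opt}, suppose that $h''\ge\mu_2>0$ on $\Theta$. Let $b_k=b/k$ with $b>0$, and put $L=4L_2M_2^2/\eta+L_3$. Then, for all $n,m\ge1$,
\[
\E[(\theta_n-\theta^*)^2]\le\exp\Bigl(\frac{L^2b^2\pi^2}{6}\Bigr)
\left[\frac{2(\theta_0-\theta^*)^2}{(n+1)^{2\mu_2b}}+\frac{2G_m^2}{\mu_2^2\,m}\right].
\]
\end{theorem}
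\begin{proof}See Section~\ref{sec:pf-sg}.\end{proof}

\begin{remark}
Theorem 5 of \cite{HMPJ} assumes $\mu_2b>\frac12$ and gives the bound
\[
\exp\Bigl(\frac{L_4^2b^2\pi^2}{6}\Bigr)\left[\frac{3(\theta_0-\theta^*)^2}{n^{2\mu_2b}}+\frac{C_6}{n}+\frac{3\cdot2^{5\mu_2b}C_5}{\mu_2^2\,m}\right].
\]
We read that statement with three corrections. Its update has no projection, although its hypotheses concern only $\Theta$; it agrees with \eqref{eq:sg} as long as it stays in $\Theta$. Its exponent is printed with $c$, where its proof has $b$. Its printed formula for $C_5$ interchanges the estimates for $A_m$ and $B_m$, which in fact give
\[
C_5=4\beta_1\eta^{-4}\bigl(2M_2^2L_2^2K_1(m)^2+\tilde\varsigma^2+M_2^2\varsigma^2\bigr).
\]
Here $\beta_1\ge\E[W^2]\ge\eta^2$, and the constant $K_1(m)$ of \cite{HMPJ}, taken uniformly in $\theta$, is at least $\kappa_m$. Hence $G_m^2\le C_5$ by the Cauchy--Schwarz inequality. Also, $\eta\le B\le L_1$ gives
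\[
L\le\frac{2L_1L_2M_2^2(1+L_1/\eta)+L_1^2L_3}{\eta^2}=L_4 .
\]
Thus Theorem~\ref{thm:opt} implies the bound of \cite{HMPJ}, and the term $C_6/n$ can be dropped.
\end{remark}

\section{Proofs for UBSR estimation}
\label{sec:pf-est}
\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pf-main}
Theorem~\ref{thm:main} uses the following lemma with $\gamma=1$. The case $\gamma=0$ will serve for optimization.

\begin{lemma}\label{lem:ind}
Let $p>\gamma\ge0$ and $q,K,x_0\ge0$, and write $F_n(r)=1-r/n+q/n^2$. Suppose that, for all $n\ge1$, we have $F_n(p)\ge0$ and $x_n\le F_n(p)\,x_{n-1}+(p-\gamma)K/n^{1+\gamma}$. Then
\[
x_n\le e^{q\pi^2/6}\left[\frac{x_0}{(n+1)^p}+\frac{K}{(n+1)^\gamma}\right].
\]
\end{lemma}
\begin{proof}
For $r\ge0$, two uses of $1+y\le e^y$ give
\begin{equation}\label{eq:shift}
\frac{F_n(r)}{n^r}\le\frac{e^{q/n^2}}{(ne^{1/n})^r}\le\frac{e^{q/n^2}}{(n+1)^r}.
\end{equation}
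Suppose that $x_{n-1}\le C\,[x_0/n^p+K/n^\gamma]$ with $C\ge1$. For $n=1$, this holds with $C=1$. Since $F_n(p)+(p-\gamma)/n=F_n(\gamma)$, the recursion and \eqref{eq:shift} give
\[
x_n\le C\left[x_0\frac{F_n(p)}{n^p}+K\frac{F_n(\gamma)}{n^\gamma}\right]
\le Ce^{q/n^2}\left[\frac{x_0}{(n+1)^p}+\frac K{(n+1)^\gamma}\right].
\]
So step $n$ multiplies $C$ by $e^{q/n^2}$, and $\sum_{n\ge1}n^{-2}=\pi^2/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $z_n=t_n-t^*$, $p=2\mu_1c$ and $q=L_1^2c^2$, so that $F_n(p)\ge(1-\mu_1a_n)^2\ge0$. Since $g(t^*)=0$, Assumption~\ref{a:slope} gives $z_{n-1}g(t_{n-1})\le-\mu_1z_{n-1}^2$ and $|g(t_{n-1})|\le L_1|z_{n-1}|$. The projection $\Gamma$ does not increase the distance to $t^*$. Hence $y_n=z_{n-1}+a_ng(t_{n-1})$ satisfies
\begin{equation}\label{eq:step}
y_n^2\le F_n(p)\,z_{n-1}^2\qquad\text{and}\qquad|z_n|\le|y_n+a_n\varepsilon_n| .
\end{equation}
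As $y_n$ is $\F_{n-1}$-measurable, we have $\E[y_n\varepsilon_n]=0$, and therefore
\[
\E[z_n^2]\le F_n(p)\,\E[z_{n-1}^2]+\sigma^2c^2/n^2 .
\]
Lemma~\ref{lem:ind}, with $\gamma=1$ and $K=\sigma^2c^2/(p-1)$, now gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hp}}
\label{sec:pf-hp}
We use Hoeffding's lemma \cite{Hoeffding}: a centered random variable $Y$ with values in an interval of length $2\nu$ satisfies $\E[e^{sY}]\le e^{s^2\nu^2/2}$ for all real $s$. Conditionally on $\F_{n-1}$, it applies to $\varepsilon_n$ with $\nu=L_1\B$.

Keep the notation of the previous proof, and let $r_n=\sqrt{F_n(p)}$. Define two deterministic sequences by
\[
\rho_0=|z_0|,\quad\rho_n=r_n\rho_{n-1},\qquad V_0=0,\quad V_n=r_n^2V_{n-1}+a_n^2 .
\]
Lemma~\ref{lem:ind}, applied to $\rho_n^2$ and to $V_n$, gives
\begin{equation}\label{eq:rhoV}
\rho_n^2\le\frac{e^{q\pi^2/6}z_0^2}{(n+1)^p},\qquad V_n\le\frac{e^{q\pi^2/6}c^2}{(p-1)(n+1)} .
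\end{equation}

It remains to bound the excess $d_n=\max(|z_n|-\rho_n,0)$, which starts at $d_0=0$. By \eqref{eq:step}, $|y_n|\le\rho_n+r_nd_{n-1}$. Let $w_n$ be $y_n$ minus its projection onto $[-\rho_n,\rho_n]$. Then $w_n$ is $\F_{n-1}$-measurable, $|w_n|\le r_nd_{n-1}$, and $d_n\le|w_n+a_n\varepsilon_n|$. Conditioning on $\F_{n-1}$, and applying Hoeffding's lemma to both exponentials in $\cosh$, we obtain for all real $s$
\[
\E[d_n^2]\le r_n^2\,\E[d_{n-1}^2]+\sigma^2a_n^2,\qquad
\E[\cosh(sd_n)]\le e^{s^2\nu^2a_n^2/2}\,\E[\cosh(sr_nd_{n-1})].
\]
By induction, $\E[d_n^2]\le\sigma^2V_n$ and $\E[\cosh(sd_n)]\le e^{s^2\nu^2V_n/2}$ for all $s$. For $x>0$, Markov's inequality with $s=x/(\nu^2V_n)$ yields
\[
\mathbb P(d_n>x)\le\min\Bigl\{\sigma^2V_n/x^2,\ 2e^{-x^2/(2\nu^2V_n)}\Bigr\}.
\]
At $x=2\sqrt{V_n}\,(\sigma+\nu\sqrt{\log(1/\delta)})$, the right side is at most $\min\{\frac14,2\delta^2\}\le\delta$. The theorem follows from $|z_n|\le\rho_n+d_n$ and \eqref{eq:rhoV}.\qed

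\section{Proofs for UBSR optimization}
\label{sec:pf-opt}
\subsection{Proof of Lemma~\ref{lem:grad}}
\label{sec:pf-grad}
Since $\ell'\ge0$, we have $|A_m|\le M_2B_m$. Thus $|h_m'|\le M_2$ and $A_m=h_m'B_m$, also when $B_m=0$. It follows that
\begin{equation}\label{eq:ratio}
B\,(h_m'-h')=(A_m-A)-h_m'\,(B_m-B).
\end{equation}
Replacing $t_m$ by $h(\theta)$ changes $B_m$ by at most $L_2|t_m-h(\theta)|$, and $A_m$ by at most $M_2L_2|t_m-h(\theta)|$. After this replacement, both are averages of $m$ i.i.d.\ terms, with means $B$ and $A$ respectively. Theorem~\ref{thm:main} gives $\|t_m-h(\theta)\|_2\le\kappa_m/\sqrt m$, so
\[
\|B_m-B\|_2\le\frac{L_2\kappa_m+\varsigma}{\sqrt m},\qquad
\|A_m-A\|_2\le\frac{M_2L_2\kappa_m+\tilde\varsigma}{\sqrt m}.
\]
Take norms in \eqref{eq:ratio} and divide by $B\ge\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}
\label{sec:pf-sg}
We first check that $h''\le L$. We have $|h'|=|A|/B\le M_2$. The integrands of $A$ and $B$ therefore have bounded derivatives in $\theta$, and we may differentiate $Bh'=A$ under the expectation:
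\[
Bh''=A'-h'B'=\E\bigl[\ell''(\xi-h)\,(\xi'-h')^2+W\xi''\bigr]\le4L_2M_2^2+L_3B .
\]
Dividing by $B\ge\eta$ proves the claim.

Now put $z_n=\theta_n-\theta^*$ and $v_n=h'(\theta_{n-1})-h'(\theta^*)$. From $\mu_2\le h''\le L$ and $\sqrt y\le(1+y)/2$, we get
\[
|z_{n-1}-b_nv_n|\le\sqrt{1-2\mu_2b_n+L^2b_n^2}\;|z_{n-1}|\le F_n(p)\,|z_{n-1}|,
\]
where now $p=\mu_2b$ and $q=L^2b^2/2$. Note that $F_n(p)\ge0$, since it dominates the square root. Optimality of $\theta^*$ gives $\theta^*=\Pi(\theta^*-b_nh'(\theta^*))$, and $\Pi$ is non-expansive. Hence
\[
|z_n|\le F_n(p)\,|z_{n-1}|+b_n\,|h_m'(\theta_{n-1})-h'(\theta_{n-1})| .
\]
Take $L^2$ norms, and apply Lemma~\ref{lem:grad} conditionally on $\theta_{n-1}$, to obtain
\[
\|z_n\|_2\le F_n(p)\,\|z_{n-1}\|_2+\frac{b\,G_m}{n\sqrt m}.
\]
Lemma~\ref{lem:ind}, with $\gamma=0$ and $K=G_m/(\mu_2\sqrt m)$, gives
\[
\|z_n\|_2\le e^{L^2b^2\pi^2/12}\left[\frac{|z_0|}{(n+1)^{\mu_2b}}+\frac{G_m}{\mu_2\sqrt m}\right].
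\]
Square both sides and use $(x+y)^2\le2x^2+2y^2$.\qed

\section{Concluding remarks}
\label{sec:conc}
The main theorem of \cite{HMPJ} follows from the one-step estimate \eqref{eq:step} and the elementary inequality \eqref{eq:shift}. The same induction gives the accompanying concentration and strongly convex optimization bounds. We have not reproved Theorems 3, 4 and 6 of \cite{HMPJ}, which concern universal step sizes and objectives that are only convex. We have also kept the exponential prefactor of \cite{HMPJ}, which pays for the large early steps, and have not tried to optimize it.

\end{document}
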